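\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\Gamma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\ta}{\widetilde{a}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Unconditional Convergence and Sharp Rates of\\Neural Networks for Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Locally Competitive Algorithm (LCA), a Hopfield-style network for sparse approximation. Its analysis by Balavoine, Romberg and Rozell needs isolated critical points to obtain convergence, a margin around the threshold to obtain finitely many switches, and well-conditioned active sets to obtain an exponential rate. We remove all three hypotheses for piecewise linear activation functions, whether or not the cost is convex. For every dictionary, the total number of switches is bounded independently of the input, the thresholds and the initial state, and every trajectory converges exponentially at a speed given by its final linear mode. For the soft threshold we deduce an error bound that is uniform over all inputs. Its speed is optimal for every dictionary in general position, and its initial delay has the optimal order. Under a restricted isometry condition we also prove a bound with explicit constants, which covers curved activation functions and arbitrarily small thresholds.
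\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} approximation represents a signal with a few elements of a dictionary. It underlies both Compressed Sensing (CS) and several models of sensory coding, and in both settings it must be carried out quickly on parallel hardware. The Locally Competitive Algorithm (LCA) of Rozell \emph{et al.}~\cite{rozell} is an analog network designed for this purpose. Since one network is built for a dictionary and then receives many signals, its guarantees should hold for every input.

The basic guarantees are due to Balavoine, Romberg and Rozell~\cite{brr}. Their theorems state that the network converges if the critical points of the objective are isolated, that it switches finitely often if no node of the limit lies on the threshold, and that it converges with speed $(1-\alpha\delta)/\tau$ if $\alpha\delta<1$. Here $\tau$ is the time constant, $\alpha$ bounds the slope of the activation function, and $\delta$ is an isometry constant for all the active sets visited. Each hypothesis depends on the input. For the soft threshold, the last one fails as soon as the active dictionary elements become linearly dependent, even briefly.

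Later work has weakened these hypotheses in part. Non-isolated critical points were treated in~\cite{brrloj} by a {\L}ojasiewicz argument, whose completeness was questioned by Tang~\cite{tang}. For convex costs, the LCA is a case of the dynamics of Abbas, Attouch and Svaiter~\cite{aas}, which converge without uniqueness of the minimizer. The rates proved for those dynamics in~\cite{bot} require a smooth cost. Forti and Tesi~\cite{forti} handled non-isolated equilibria of symmetric cellular neural networks by showing that the {\L}ojasiewicz exponent is $1/2$. That method yields exponential convergence, but neither its exact speed nor a count of switches. Under the restricted isometry property (RIP), the active sets were controlled in~\cite{brrspeed} when the threshold is large relative to the signal. Also under RIP, Centorrino \emph{et al.}~\cite{centorrino} proved a linear phase followed by an exponential one for a firing-rate version of the network.

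Less is known about switching. Results for discrete thresholding algorithms assume a margin~\cite{liang}, or confine the support between two sets~\cite{fadili}. For general piecewise affine systems, the number of switches is bounded on bounded time intervals~\cite{sussmann,camlibel,shen}, but it can be infinite on $[0,\infty)$; see~\cite{shp} for long-time behavior. Non-oscillation theorems for gradient trajectories have appeared very recently~\cite{nonosc1,nonosc2}. They do not apply directly, because the LCA is not a gradient or subgradient flow of its objective: inactive nodes move without changing the objective at all.

This paper shows that none of the three hypotheses is needed when the activation function is piecewise linear. Section~\ref{sec:conv} contains the main result, which bounds the number of switches over all time, uniformly in the input, the thresholds and the initial state, and gives the exact asymptotics of every trajectory. Section~\ref{sec:rate} derives an input-independent rate for every dictionary, and an explicit rate under RIP without the threshold condition of~\cite{brrspeed}. Section~\ref{sec:ex} shows that the uniform bound is sharp, and that exponential convergence can fail for curved activation functions.

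\section{Background}
\label{sec:back}

We first fix the problem and the network, and then introduce the coordinates used in the analysis. Unmarked norms are Euclidean, and $x_+=\max(x,0)$.

\subsection{Sparse Approximation}

Given $y\in\R^M$ and an $M\times N$ dictionary $\Phi$ with unit-norm columns, the objective is
\begin{equation}
V(a)=\tfrac12\norm{y-\Phi a}^2+\lambda\sum_{n=1}^N\mathcal{C}(a_n),\qquad\lambda>0 .
\label{eq:V}
\end{equation}
The cost $\mathcal C(x)=|x|$ gives Basis Pursuit De-Noising (BPDN).

\subsection{LCA Structure}

The states $u$ and the outputs $a$ obey
\begin{equation}
\tau\dot u=-u+Wa+b,\qquad a_n=T_n(u_n).
\label{eq:dyn}
\end{equation}
In the LCA, $W=I-\Phi^T\Phi$, $b=\Phi^Ty$, and all nodes share one activation function $T$. We set $\tau=1$ in all computations.

\begin{definition}
An activation function is \textbf{piecewise linear} if it is continuous, non-decreasing, and affine on each of the closed pieces into which finitely many \textbf{breakpoints} cut $\R$. It is a \textbf{shrinkage} if $|T(x)|\le|x|$ for all $x$.
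\end{definition}

Piecewise linear shrinkages include the soft threshold $T(x)=\mathrm{sign}(x)(|x|-\lambda)_+$, which solves BPDN, its one-sided and elastic-net variants, and the firm and SCAD thresholds, whose costs are nonconvex and bounded. As in~\cite{rozell,brr}, the cost is determined by
\begin{equation}
\lambda\mathcal C(T(x))=\int_0^x\bigl(s-T(s)\bigr)T'(s)\,ds ,
\label{eq:cost}
\end{equation}
with $\mathcal C=+\infty$ outside the range of $T$. For a shrinkage the integral is non-negative, so $V\ge0$. The function $\lambda\mathcal C(x)+x^2/2$ is convex with subdifferential $T^{-1}$. A fixed point $u^*$ of~\eqref{eq:dyn} satisfies $\Phi^T(y-\Phi a^*)=u^*-a^*$, so its output $a^*$ is a critical point of $V$.

\subsection{LCA Node Dynamics}

Let $W$ be symmetric and let the $T_n$ be piecewise linear.

\begin{definition}
A time $t$ is a \textbf{switch} if, for some node $n$ and some breakpoint $\theta$ of $T_n$, the function $u_n-\theta$ vanishes at $t$ but not on a whole neighborhood of $t$.
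\end{definition}

Touching a threshold thus counts as a switch, just as crossing it does. A \emph{mode} $\sigma$ is a choice of one closed piece for each node. On an open interval without switches, each $u_n-\theta$ vanishes everywhere or nowhere, so the state stays in one mode. A mode has a diagonal matrix of slopes $D=\mathrm{diag}(d_n)$, an \emph{active set} $\G=\{n:d_n>0\}$, and a symmetric matrix
\[
H_\sigma=I-D_\G^{1/2}W_{\G\G}D_\G^{1/2}.
\]
For the soft threshold, $H_\sigma=\Phi_\G^T\Phi_\G$, and a node resting on the threshold is counted as inactive.

Define
\begin{equation}
\begin{split}
z_n&=\int_0^{u_n}\sqrt{T_n'(x)}\,dx,\\
E&=\tfrac12a^TWa+b^Ta-\sum_n\int_0^{u_n}xT_n'(x)\,dx .
\end{split}
\label{eq:zE}
\end{equation}
For the LCA, $E=\frac12\norm y^2-V(a)$. Within a mode, $a_n$ and $z_n$ are affine in $u_n$ with slopes $d_n$ and $\sqrt{d_n}$. Hence $E=E_\sigma(z)$ there, where $E_\sigma$ is a quadratic polynomial that depends only on $z_\G$ and has Hessian $-H_\sigma$ in these variables. Differentiation gives $\partial E_\sigma/\partial z_n=\sqrt{d_n}\,(Wa+b-u)_n$. So for almost every $t$ at which the state is in mode $\sigma$,
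\begin{equation}
E=E_\sigma(z),\qquad\dot z=\nabla E_\sigma(z),\qquad\dot E=\norm{\dot z}^2 .
\label{eq:grad}
\end{equation}
This does not presuppose finitely many switches, since two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

\section{Convergence Results}
\label{sec:conv}

Section~\ref{ssec:global} states the main theorem. Section~\ref{ssec:switch} states the switching bound on which it rests and deduces the theorem from it.

\subsection{Global Convergence}
\label{ssec:global}

In the following result the objective need not be convex or coercive, its critical points need not be isolated, and any number of nodes may converge to a threshold.

\begin{theorem}
\label{th:main}
Let $\Phi$ be any dictionary and $T$ any piecewise linear shrinkage. There is a constant $K$, depending only on $\Phi$, the slopes of $T$ and the number of its breakpoints, such that for every input and every initial state the LCA:
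\begin{enumerate}
\item switches at most $K$ times;
\item converges to a single fixed point $u^*$, whose output is a critical point of~\eqref{eq:V}; and
\item is either constant or satisfies, as $t\to\infty$,
\[
u(t)-u^*=t^ke^{-ct/\tau}\bigl(v+o(1)\bigr),\qquad v\neq0 .
\]
Here $c$ is either $1$ or a positive eigenvalue of $H_\sigma$ for the final mode $\sigma$, and $k\in\{0,1\}$, with $k=0$ unless $c=1$.
\end{enumerate}
\end{theorem}

The simulations of~\cite{brr} found the decay to be predicted better by the final active set than by the largest one visited. Part~3 explains this: only the final mode enters the asymptotic speed, and only its \emph{positive} eigenvalues do.

\begin{remark}
Without a margin, the final active set can be larger than the support of $a^*$. Take the soft threshold with $M=N=1$, $\Phi=1$, $y=\lambda$ and $u(0)>\lambda$. The node stays active forever, while $a^*=0$. Part~1 therefore cannot be proved by showing that the support of the limit is reached.
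\end{remark}

\subsection{Convergence in a Bounded Number of Switches}
\label{ssec:switch}

The switching bound uses only the symmetry of the connections. It holds even for unbounded trajectories.

\begin{theorem}
\label{th:switch}
Let $W$ be a symmetric matrix, $\mathcal D\subset[0,\infty)$ a finite set and $m\ge0$ an integer. There is a constant $K(W,\mathcal D,m)$ with the following property. If the $T_n$ are piecewise linear, with slopes in $\mathcal D$ and at most $m$ breakpoints in total, then for every $b$, every solution of~\eqref{eq:dyn} has at most $K(W,\mathcal D,m)$ switches on $\R$.
\end{theorem}

The proof is in Appendix~\ref{app:switch}. It shows that the direction of the vector $z$, augmented by the size of the parameters, can turn only by a bounded total angle. Repeated switching with an almost constant direction would require a motion that no switching node can observe, and such motions can be removed in advance.

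If $x$ solves the firing-rate equation $\tau\dot x=-x+T(Wx+b)$, then $u=Wx+b$ solves~\eqref{eq:dyn}. Theorem~\ref{th:switch} thus also covers symmetric threshold-linear networks, including the one in~\cite{centorrino}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Part~1 is a case of Theorem~\ref{th:switch}. After the last switch the state stays in one mode $\sigma$, where $\ddot u=(WD-I)\dot u$. Thus $x=\dot z_\G=D_\G^{1/2}\dot u_\G$ satisfies $\dot x=-H_\sigma x$. By~\eqref{eq:grad}, $\dot V=-\norm x^2$, and $V\ge0$ makes $x$ square integrable. Since $H_\sigma$ is symmetric, $x$ has components only along eigenvectors with positive eigenvalues $\mu_j$. Integrating $\dot a_\G=D_\G^{1/2}x$ and $\dot a_{\G^c}=0$ gives
\[
a(t)=a^*+\sum_je^{-\mu_jt}v_j
\]
for some vectors $a^*$ and $v_j$. Put $u^*=Wa^*+b$. Then
\[
\frac{d}{dt}(u-u^*)=-(u-u^*)+\sum_je^{-\mu_jt}Wv_j ,
\]
so $u-u^*$ is a combination of the functions $e^{-\mu_jt}$, $e^{-t}$ and $te^{-t}$. Hence $u\to u^*$. By continuity $a^*=T(u^*)$, so $u^*$ is a fixed point. The slowest non-zero term gives part~3. If all terms vanish, then $u\equiv u^*$ by uniqueness of solutions.
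\end{IEEEproof}

\section{Exponential Convergence Rate}
\label{sec:rate}

Theorem~\ref{th:main} describes each trajectory for large times. An implementation needs a bound valid at all times and for all inputs, and we now give two.

For the soft threshold, a mode is an active set $\G$ together with signs $\epsilon\in\{\pm1\}^\G$. Call it \emph{feasible} if some $x\in\R^M$ satisfies
\begin{equation}
\Phi_\G^Tx=\epsilon,\qquad\norm{\Phi^Tx}_\infty\le1 .
\label{eq:feas}
\end{equation}
By the optimality conditions, the feasible modes are exactly the signed supports of BPDN solutions as $y$ varies. Let $\mu(\G)$ be the smallest non-zero eigenvalue of $\Phi_\G^T\Phi_\G$, and put
\[
\mu_\Phi=\min\{\mu(\G):(\G,\epsilon)\text{ feasible},\ \G\ne\emptyset\}.
\]
Singletons are feasible, so $0<\mu_\Phi\le1$ for every dictionary.

\begin{theorem}
\label{th:rate}
Let $T$ be the soft threshold and $\Phi$ any dictionary. Let $c=\mu_\Phi$ if $\mu_\Phi<1$, and let $c$ be any number in $(0,1)$ otherwise. There is a constant $\kappa=\kappa(\Phi,c)$ such that, for all $y$, $\lambda$, $u(0)$ and $t\ge0$,
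\begin{equation}
\norm{u(t)-u^*}\le\kappa R\,\exp\Bigl[-c\Bigl(\frac t\tau-\frac{\kappa R}{\lambda}\Bigr)_+\Bigr],
\label{eq:rate}
\end{equation}
where $u^*$ is the limit of the trajectory and $R$ is the distance from $u(0)$ to the set of fixed points.
\end{theorem}

The constant $\kappa$ is not explicit. In the CS setting, a separate argument gives explicit constants, and it does not need $T$ to be piecewise linear. Recall that $\Phi$ has the RIP of order $k$ with constant $\delta$ if $\norm{\Phi_J^T\Phi_J-I}\le\delta$ whenever $|J|\le k$.

\begin{theorem}
\label{th:rip}
Let $T$ be non-decreasing, $1$-Lipschitz and zero on $[-\lambda,\lambda]$. Let $\Phi$ have the RIP of order $4q$ with constant $\delta<1$, where $q\ge1$ is an integer. Let $u^*$ be a fixed point with at most $q$ entries of magnitude above $\lambda/2$. For every $u(0)$ and $t\ge0$, with $R=\norm{u(0)-u^*}$,
\begin{equation}
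\norm{a(t)-a^*}\le R\,\exp\Bigl[-\Bigl(\frac{(1-\delta)t}{\tau}-\frac{16R}{\lambda\sqrt q}\Bigr)_+\Bigr].
\label{eq:rip}
\end{equation}
\end{theorem}

This is the speed of~\cite[Th.~3]{brr} for $\alpha=1$, with no assumption on the active sets visited. To control those sets, \cite[Th.~3]{brrspeed} requires $\lambda\sqrt q$ to exceed the norms of both the signal and the initial state. In~\eqref{eq:rip}, a small threshold only causes a delay.

Both proofs use the following lemma. Its function $B$ appears in~\cite[Lemma~1]{brr}, and a Lyapunov function of the same kind is used in~\cite{aas}.

\begin{lemma}
\label{lem:B}
Let $T$ be non-decreasing and $1$-Lipschitz, and let $u^\sharp$ be a fixed point of the LCA with output $a^\sharp$. Put $\tu=u-u^\sharp$, $\ta=a-a^\sharp$, $Q=\sum_n\ta_n(\tu_n-\ta_n)$ and
\[
B=\sum_n\int_0^{\tu_n}\bigl(T(u_n^\sharp+s)-a_n^\sharp\bigr)\,ds .
\]
Then every term of $Q$ is non-negative, $\dot B=-\norm{\Phi\ta}^2-Q$, and
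\[
\tfrac12\norm\ta^2\le B\le\tfrac12\norm\ta^2+Q\le\tfrac12\norm\tu^2 .
\]
In particular, $\norm{\ta(t)}\le\norm{\tu(0)}$ for all $t\ge0$.
\end{lemma}

\begin{IEEEproof}
If $\tu_n\ge0$, then $0\le\ta_n\le\tu_n$, and the integrand lies between $(s-\tu_n+\ta_n)_+$ and $\min(s,\ta_n)$. Integration gives the inequalities, and the case $\tu_n\le0$ is symmetric. Finally, $\dot B=\ta^T\dot u=\ta^T(-\tu+\ta-\Phi^T\Phi\ta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rate}]
Below, $C$ denotes constants that depend only on $\Phi$ and $c$. Let $u^\sharp$ be a fixed point nearest to $u(0)$. Lemma~\ref{lem:B} gives $\norm{a(t)-a^\sharp}\le R$. Variation of constants in~\eqref{eq:dyn} then gives $\norm{u(t)-u^\sharp}\le CR$, and hence
\begin{equation}
\norm{u(t)-u^*}\le CR\qquad(t\ge0).
\label{eq:bounded}
\end{equation}

The velocity $w=\dot u$ is continuous, and $\norm{w(0)}\le CR$. By Theorem~\ref{th:main}, the time axis splits into at most $K+1$ intervals, each spent in one mode $(\G,\epsilon)$, where $K$ depends only on $\Phi$. On such an interval, with left endpoint $t_k$,
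\[
\dot w_\G=-\Phi_\G^T\Phi_\G w_\G,\qquad\dot w_{\G^c}=-w_{\G^c}-\Phi_{\G^c}^T\Phi_\G w_\G .
\]
Thus $\norm{w(t)}\le C\norm{w(t_k)}$ there, and so $\norm{w(t)}\le CR$ for all $t\ge0$. We also have
\begin{equation}
w=\Phi^T(y-\Phi a)-\lambda\xi,\qquad\xi_\G=\epsilon,\quad\norm\xi_\infty\le1,
\label{eq:w}
\end{equation}
where $\xi=(u-a)/\lambda$. Let $\Pi$ be the orthogonal projection onto $\ker\Phi_\G$. By~\eqref{eq:w}, $\Pi w_\G=-\lambda\Pi\epsilon$. If $\Pi\epsilon=0$, the equations for $w$ give
\begin{equation}
\norm{w(t)}\le Ce^{-c_\G(t-t_k)}\norm{w(t_k)},
\label{eq:wdecay}
\end{equation}
where $c_\G=\min(c,\mu(\G))<1$ and $c_\emptyset=c$. In a feasible mode, $\Pi\epsilon=0$ and $c_\G=c$.

Next we show that an interval spent in an infeasible mode has length $\ell\le CR/\lambda$. There are two cases.
\begin{itemize}
\item If $\Pi\epsilon\ne0$, then $\Pi a_\G$ moves with constant velocity $-\lambda\Pi\epsilon$. Hence $\lambda\norm{\Pi\epsilon}\ell\le2R$.
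\item If $\Pi\epsilon=0$, we use the fact that the compact set of vectors $\xi$ allowed in~\eqref{eq:w} is disjoint from the range of $\Phi^T$. Hence $\norm w\ge\lambda/C$ on the interval, and~\eqref{eq:wdecay} gives $c_\G\ell\le e^{c_\G\ell}\le CR/\lambda$.
\end{itemize}
There are finitely many modes, so the constants are uniform. The total time spent in infeasible modes is therefore at most $t_0=CR/\lambda$. Multiplying the estimates over at most $K+1$ intervals gives $\norm{w(t)}\le CRe^{-c(t-t_0)_+}$. For $t\ge t_0$, integrating over $[t,\infty)$ proves~\eqref{eq:rate}. For $t<t_0$, use~\eqref{eq:bounded}.
\end{IEEEproof}

\begin{remark}
For any piecewise linear shrinkage, \eqref{eq:wdecay} holds with $c_\G=c$ in each mode with $H_\sigma\succeq cI$, where $0<c<1$. If all visited modes are of this kind, the same proof gives $\norm{u(t)-u^*}\le\kappa Re^{-ct/\tau}$, with no delay. The hypothesis of~\cite[Th.~3]{brr} implies this condition with $c=1-\alpha\delta$, so that theorem is recovered for these activation functions. Its proof in~\cite{brr} chains estimates that lose a constant factor at each switch, and Theorem~\ref{th:switch} bounds the product of these factors.
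\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rip}]
Apply Lemma~\ref{lem:B} with $u^\sharp=u^*$. Put $c=1-\delta$, $\ell=\lambda\sqrt q/2$ and $S=\{n:|u_n^*|>\lambda/2\}$. If $n\notin S$ and $a_n\ne0$, then $a_n^*=0$ and $|u_n-a_n|\ge\lambda$. It follows that $|\tu_n|>\lambda/2$ for such $n$, and that $Q\ge\frac\lambda2\norm{\ta_{S^c}}_1$.

As in~\cite{crt}, divide $S^c$ into blocks $S_1,S_2,\dots$ of size $q$ (the last may be smaller), in order of decreasing $|\ta_n|$. Put $S_0=S\cup S_1$ and $\psi=\sum_{j\ge2}\norm{\ta_{S_j}}$. Then
\begin{equation}
\psi\le\frac{\norm{\ta_{S^c}}_1}{\sqrt q},\qquad\sqrt c\,\norm\ta\le\norm{\Phi\ta}+2\psi .
\label{eq:blocks}
\end{equation}
The second inequality follows from $\norm\ta\le\norm{\ta_{S_0}}+\psi$ and $\sqrt c\,\norm{\ta_{S_0}}\le\norm{\Phi\ta}+\sqrt{1+\delta}\,\psi$. The first gives $\psi\le Q/\ell\le-\dot B/\ell$.

Let $Y=\max_{|J|\le2q}\norm{\tu_J}$, which is a norm of $\tu$. For $|J|\le2q$, the RIP gives $\norm{(W\ta)_J}\le\delta(\norm{\ta_{S_0}}+\psi)\le\delta(Y+\psi)$. Since $\dot u=-\tu+W\ta$, we get, almost everywhere,
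\begin{equation}
\dot Y\le-cY+\psi .
\label{eq:Y}
\end{equation}
If $\psi>0$, at least $q+1$ nodes outside $S$ have non-zero output, so $Y>\frac\lambda2\sqrt{q+1}>\ell$. Consequently, if $Y(t_2)\le\ell$ at some time $t_2$, then $\psi$ vanishes from then on and
\begin{equation}
\norm{\ta(t)}\le Y(t)\le Y(t_2)e^{-c(t-t_2)}\qquad(t\ge t_2).
\label{eq:after}
\end{equation}
If $R\le\ell$, taking $t_2=0$ proves the theorem. Assume now that $x=R/\ell>1$.

Put $Z=-\dot B$. Lemma~\ref{lem:B} and~\eqref{eq:blocks} give $cB\le Z+4Z^2/\ell^2$. While $B>0$, this implies
\[
\frac1Z\le\frac2{cB}+\frac{\sqrt8}{\ell\sqrt{cB}} .
\]
The integral of the right side over $\ell^2/2\le B\le R^2/2$ is at most $(4\log x+4x)/c\le6x/c$. So $B(t_1)\le\ell^2/2$ at $t_1=6x/c$, and
\[
\int_0^\infty\psi\,dt\le\frac{R^2}{2\ell},\qquad\int_{t_1}^\infty\psi\,dt\le\frac\ell2 .
\]
By~\eqref{eq:Y}, $Y(t_1)\le\frac\ell2(2x+x^2)\le\frac\ell2e^{2x}$. A second use of~\eqref{eq:Y} gives $Y(t_2)\le\ell<R$ at $t_2=8x/c$. Since $ct_2=16R/(\lambda\sqrt q)$, \eqref{eq:after} proves~\eqref{eq:rip} for $t\ge t_2$. Lemma~\ref{lem:B} proves it for $t<t_2$.
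\end{IEEEproof}

\begin{remark}
For the soft threshold, the hypothesis on $u^*$ holds for \emph{every} $\lambda>0$ if $y=\Phi a^\dagger$, where $a^\dagger$ has a support $J$ of size $k\le cq/32$ and $c=1-\delta$. Indeed, put $h=a^*-a^\dagger$. Then $u^*-a^*=-\Phi^T\Phi h$ lies in $\lambda\partial\norm{a^*}_1$, so $\norm{\Phi h}^2\le\lambda(\norm{h_J}_1-\norm{h_{J^c}}_1)$. Hence $\norm{h_{J^c}}_1\le\sqrt k\norm h$. The inequalities~\eqref{eq:blocks}, applied to $h$ and $J$, give $\norm h\le2\norm{\Phi h}/\sqrt c$, and so $\norm{\Phi h}^2\le4\lambda^2k/c$. Any $q$ entries of $u^*-a^*$ therefore have squared norm at most $8\lambda^2k/c\le q\lambda^2/4$, and they cannot all exceed $\lambda/2$ in magnitude. The same is then true of $u^*$.
\end{remark}

\section{Examples}
\label{sec:ex}

Three examples show the limits of the preceding results.

\subsection{Optimality of the Speed}

Say that $\Phi$ is in \emph{general position} if, whenever $\norm{\Phi^Tx}_\infty\le1$, the columns with $|\Phi_n^Tx|=1$ are linearly independent. For such a dictionary, take a feasible mode with $\mu(\G)=\mu_\Phi$. By independence, the vector $x$ in~\eqref{eq:feas} can be perturbed so that $|\Phi_n^Tx|<1$ for all $n\notin\G$. Let $a^*$ equal $\epsilon$ on $\G$ and zero elsewhere, and let $y=\Phi a^*+\lambda x$. Then $u^*=a^*+\lambda\Phi^Tx$ is a fixed point in the interior of this mode. The block triangular matrix $WD-I$ has an eigenvector $v$ with eigenvalue $-\mu_\Phi$. For small $v$, the curve $u^*+e^{-\mu_\Phi t/\tau}v$ is a trajectory. So~\eqref{eq:rate} fails for every $c>\mu_\Phi$.

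\subsection{Optimality of the Delay}

Let $\Phi$ have a non-trivial kernel, with orthogonal projection $\Pi$. For the soft threshold, $\tau\Pi\dot u=-\Pi(u-a)$ has norm at most $\lambda\sqrt N$. Take $y=0$, so that the only fixed point is $0$, and take $u(0)\in\ker\Phi$ of norm $R$. Then $\norm{u(t)}\ge R/2$ until time $\tau R/(2\lambda\sqrt N)$. A delay of order $\tau R/\lambda$ is thus unavoidable for every overcomplete dictionary.

\subsection{Curved Activation Functions}

Let $\Phi=[1\ \ 1]$, $y=4$ and $\lambda=1$. Choose $T$ continuous, odd, zero on $[-1,1]$ and smooth on $[1,\infty)$, with $T(3+x)=1+x-x^3$ for $|x|\le1/4$ and $0<T'<1$ on the rest of $[1,\infty)$. This function meets the conditions of~\cite{brr}, and its cost is strictly convex. For small $x$, the state $u=(3+x,3-x)$ solves~\eqref{eq:dyn} exactly when $\tau\dot x=-x^3$. The error decays like $t^{-1/2}$, so Theorem~\ref{th:main} does not extend to the whole class of activation functions in~\cite{brr}.

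\section{Conclusion}

With a piecewise linear activation function, the LCA needs no assumption on the problem in order to converge exponentially after a bounded number of switches. For BPDN with a dictionary in general position, its worst-case speed over all inputs is exactly $\mu_\Phi/\tau$. Active sets that support no solution cost only a delay of order $\tau R/\lambda$. The constants $K$ and $\kappa$ come from a compactness argument, and we have obtained explicit error bounds only under RIP. It would be useful to estimate $K$, and to decide whether it can be bounded in terms of the size of the network alone.

\appendices

\section{Proof of Theorem~\ref{th:switch}}
\label{app:switch}

We use two lemmas, proved in Appendices~\ref{app:turn} and~\ref{app:short}. The first is a uniform, piecewise quadratic counterpart of the theorem of Kurdyka, Mostowski and Parusi\'nski~\cite{kmp} on radial projections of gradient trajectories (see also~\cite{djk}). The idea of using ratios $E/\norm z^l$ as control functions is theirs.

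\begin{lemma}
\label{lem:turn}
Fix symmetric matrices $A_1,\dots,A_p$ and $\beta>0$. Let $E_\sigma$ be quadratic polynomials with Hessians $A_\sigma$ and with $|E_\sigma(0)|,\norm{\nabla E_\sigma(0)}\le\beta$. Let $z$ and $E$ be Lipschitz on a compact interval, with $\norm z\ge1$, and suppose that at almost every time \eqref{eq:grad} holds for some $\sigma$. Then the length of the curve $z/\norm z$ is bounded by a constant that depends only on $A_1,\dots,A_p$ and $\beta$.
\end{lemma}

A \emph{round} of a vector function $\chi$ is an open interval on which $\chi$ is not identically zero, but in which every component of $\chi$ has a zero. Given functions $\chi_i$, a sequence of compact intervals $I_i$ is \emph{crowded} if $I_i$ contains $Q_i$ disjoint rounds of $\chi_i$, with $Q_i\to\infty$.

Grouping consecutive rounds gives $\lfloor\sqrt{Q_i}\rfloor$ non-overlapping subintervals of $I_i$, each containing $\lfloor\sqrt{Q_i}\rfloor$ rounds. So we can always pass to crowded subintervals that carry a vanishing fraction of the length of $I_i$, or of the length of a given curve on $I_i$. We call this \emph{thinning}.

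The second lemma is a uniform non-Zeno property in the spirit of~\cite{sussmann,camlibel,shen}. We give a direct proof.

\begin{lemma}
\label{lem:short}
Fix matrices $A,G$ and a constant $C_0$. Let $x_i$ be continuously differentiable on $I_i$, put $\chi_i=Gx_i$, and suppose that $\norm{\dot x_i-Ax_i}\le C_0\norm{\chi_i}$. If $(I_i)$ is crowded, then the length of $I_i$ tends to infinity.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:switch}]
We use induction on $m$. For $m=0$ there are no switches. Let $K'$ be a bound for $m-1$, and consider a network with $m$ breakpoints $\theta_{n,j}$, numbered increasingly for each node. Put $\chi=(u_n-\theta_{n,j})_{n,j}$.

Suppose that $u_n$ avoids $\theta_{n,j}$ on an open interval. It then stays on one side of this breakpoint, and we may extend the adjacent piece of $T_n$ affinely over the other side. This removes at least one breakpoint, and it changes neither the solution nor its switches on the interval. Hence \emph{every open interval with more than $K'$ switches is a round of $\chi$}.

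If the theorem fails for $m$, there is therefore a sequence of networks and solutions with crowded intervals $I_i$. We usually omit the index $i$. Passing to a subsequence, we may assume that each node has the same list of slopes for all $i$. Let $S$ be the set of nodes that have a breakpoint, and let $L$ be the set of the other nodes. Write vectors as $(x_S,x_L)$.

\emph{Step 1: Normalization.} None of the following operations changes $\chi$.

First, translate the states and outputs so that $T_n(0)=0$ for all $n$ and $\theta_{n,1}=0$ for $n\in S$. The constants are absorbed into $b$.

Second, delete the nodes of $L$ with slope zero, since they have no output. For the other nodes of $L$, replace $(u_n,a_n)$ by $(\sqrt{d_n}u_n,a_n/\sqrt{d_n})$. This multiplies row $n$ and column $n$ of $W$ by $\sqrt{d_n}$. Thus $W$ stays symmetric, and now $a_L=u_L=z_L$.

Third, let $\mathcal U$ be the span of the eigenvectors of $W_{LL}$ that lie in $\ker W_{SL}$. In an orthonormal basis of $\R^L$ adapted to $\mathcal U\oplus\mathcal U^\perp$, the coordinates in $\mathcal U$ are decoupled from all others. After deleting them,
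\begin{equation}
\text{no eigenvector of $W_{LL}$ lies in $\ker W_{SL}$.}
\label{eq:obs}
\end{equation}
The new matrix $W$ does not depend on $i$.

Fourth, subtracting a constant vector $v$ from $u_L$ and $a_L$ adds $(W-I)(0,v)$ to $b$. So we may assume that
\begin{equation}
b\perp(W-I)(0,v)\qquad\text{for all }v\in\R^L .
\label{eq:perp}
\end{equation}

\emph{Step 2: An almost constant direction.} Put $\rho=\norm{(b,\theta)}$ and $r(t)=\norm{(z(t),\rho)}$. In each mode, $a_n-d_nu_n$ and $z_n-\sqrt{d_n}u_n$ are constants of size $O(\rho)$, and $\int_0^{u_n}xT_n'(x)\,dx-\frac12d_nu_n^2$ is a constant of size $O(\rho^2)$. By~\eqref{eq:zE},
\begin{equation}
\nabla E_\sigma(0)=O(\rho),\qquad E_\sigma(0)=O(\rho^2),
\label{eq:coef}
\end{equation}
uniformly in $i$. In particular $|\dot r|\le Cr$, with $C$ independent of $i$.

If $r$ vanished at some time, it would vanish identically. Then $a$, $b$ and $\theta$ would be zero and $\dot u=-u$. Each component of $\chi$ would vanish everywhere or nowhere, and there would be no round. Thus $r>0$.

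Multiplying $u,a,b,\theta$ by a common positive factor preserves the slopes and the rounds, so we may assume that $\min_{I_i}r=1$. Then $\rho\le1$. By~\eqref{eq:grad} and~\eqref{eq:coef}, Lemma~\ref{lem:turn} applies to the curve $(z,\rho)$, with polynomials that do not depend on the last coordinate. Hence $(z,\rho)/r$ has bounded length on $I_i$. After thinning and passing to a subsequence, we have, uniformly on crowded intervals $I_i$,
\[
\frac{(z,\rho)}{r}\to(z^\infty,\rho^\infty),\qquad\frac{(b,\theta)}{r}\to(b^\infty,\theta^\infty),
\]
where $\norm{(z^\infty,\rho^\infty)}=1$ and $\norm{(b^\infty,\theta^\infty)}=\rho^\infty$.

The vector $x=(u,b,\theta)$ satisfies a fixed linear equation up to the term $W(a_S,0)$. This term is $O(\norm\chi)$, because $u_n=u_n-\theta_{n,1}$ is a component of $\chi$ for $n\in S$. By Lemma~\ref{lem:short}, $I_i$ contains an interval $[t_i,t_i+1]$ for large $i$.

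\emph{Step 3: Equations for the limit.} For $n\in S$, the state $u_n$ vanishes somewhere in $I_i$, and so does $z_n$. Hence $z^\infty=(0,v)$ for some $v$. Since $|a_n|\le C|z_n|$, also $a/r\to(0,v)$ uniformly.

Each function $e^t(u_n-\theta_{n,j})$ has two zeros in $I_i$. By Rolle's theorem, $(Wa+b)_n=\theta_{n,j}$ at some time in $I_i$. Dividing by $r$ and passing to the limit gives $(W_{SL}v+b_S^\infty)_n=\theta_{n,j}^\infty$ for every $j$. As $\theta_{n,1}=0$, we obtain
\begin{equation}
\theta^\infty=0,\qquad W_{SL}v+b_S^\infty=0 .
\label{eq:limS}
\end{equation}

On $L$ we have $u_L=r\,(v+o(1))$ and
\[
\dot u_L=r\,\bigl((W_{LL}-I)v+b_L^\infty+o(1)\bigr).
\]
Integrate over $[t_i,t_i+1]$ and divide by the integral of $r$. The values of $r$ on this interval are comparable, because $|\dot r|\le Cr$. Along a subsequence we get
\begin{equation}
\mu v=(W_{LL}-I)v+b_L^\infty,\quad\mu=\lim_i\frac{r(t_i+1)-r(t_i)}{\int_{t_i}^{t_i+1}r\,dt}.
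\label{eq:limL}
\end{equation}

\emph{Step 4: Contradiction.} If $\rho^\infty=0$, then $b^\infty=0$ and $\norm v=1$. Equations~\eqref{eq:limS} and~\eqref{eq:limL} then contradict~\eqref{eq:obs}.

If $\rho^\infty>0$, then $r(t)=\rho/(\rho^\infty+o(1))$ uniformly on $I_i$, so $\mu=0$. Now~\eqref{eq:limS} and~\eqref{eq:limL} say that $b^\infty=-(W-I)(0,v)$, and~\eqref{eq:perp} forces $b^\infty=0$. Since $\theta^\infty=0$ as well, $\rho^\infty=0$. This contradiction completes the induction.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:turn}}
\label{app:turn}

\begin{IEEEproof}
All constants depend only on the $A_\sigma$ and on $\beta$. Relations between derivatives hold almost everywhere, and $\sigma=\sigma(t)$ is the least index for which~\eqref{eq:grad} holds. Put
\[
r=\norm z,\quad\eta=\frac1r,\quad s=\norm{\dot z},\quad\omega=\Bigl\|\frac{d}{dt}\frac zr\Bigr\| .
\]
Then $s^2=\dot r^2+r^2\omega^2$, and we must bound $\int\omega\,dt$. Since $E$ is non-decreasing, every Borel function $h\ge0$ satisfies
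\begin{equation}
\int h(E)\dot E\,dt\le\int_\R h .
\label{eq:subst}
\end{equation}

Completing the square, write
\[
E_\sigma(z)=c_\sigma+\tfrac12(z-z_\sigma)^TA_\sigma(z-z_\sigma)+g_\sigma^Tz ,
\]
where $g_\sigma\in\ker A_\sigma$, and where $c_\sigma$, $z_\sigma$ and $\gamma_\sigma=\norm{g_\sigma}$ are bounded. The sum $\dot z=A_\sigma(z-z_\sigma)+g_\sigma$ is orthogonal, and $|x^TA_\sigma x|\le C\norm{A_\sigma x}^2$ for all $x$. Hence $s\ge\gamma_\sigma$, and
\begin{align}
|E-c_\sigma-g_\sigma^Tz|&\le Cs^2,\label{eq:P1}\\
|r\dot r-g_\sigma^Tz|&\le C(s^2+s).\label{eq:P2}
\end{align}

\emph{Step 1: Length inside a ball.} Let $R\ge1$, and consider times with $r\le R$ and $s>0$. At such times $|E-c_\sigma|\le CR^2$. Either $|E-c_\sigma|<2\gamma_\sigma R$, in which case we use $1/s\le1/\gamma_\sigma$, or~\eqref{eq:P1} gives $1/s\le C|E-c_\sigma|^{-1/2}$. Write $s=\dot E/s$ and apply~\eqref{eq:subst} in each case and for each $\sigma$. This gives $\int_{\{r\le R\}}s\,dt\le CR$. Summing over dyadic values of $R$,
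\begin{equation}
\int s\,r^{-5/4}\,dt\le C .
\label{eq:ball}
\end{equation}

\emph{Step 2: Control functions.} Fix a bounded open interval $J$ and a finite non-empty set $\Sigma\subset\R$. Let $G(t)$ be Lipschitz, with $\dot G\ge-Cs/r^2$ whenever $G\in J$. We claim that
\begin{equation}
\int_{\{G\in J\}}\frac{(\dot G)_+}{\sqrt{\dist(G,\Sigma)+\eta}}\,dt\le C .
\label{eq:control}
\end{equation}
Indeed, the function
\[
\Psi(x,\eta)=\int_{J\cap(-\infty,x)}\bigl(\dist(\xi,\Sigma)+\eta\bigr)^{-1/2}d\xi
\]
is bounded, and $|\partial_\eta\Psi|\le C\eta^{-1/2}$. Also $|\dot\eta|\le s/r^2$. So the integrand of~\eqref{eq:control}, extended by zero, differs from $\frac{d}{dt}\Psi(G,\eta)$ by $O(sr^{-3/2})$, and the claim follows from~\eqref{eq:ball}. The argument is equally valid on a subinterval, and with time reversed.

\emph{Step 3: Fast turning.} Take the bounded function $G=2E/r^2$, and put $\nu=\dot r/r$ and $x=z/r$. Both $G$ and $\nu$ equal $\zeta+O(\eta)$, where $\zeta=x^TA_\sigma x$. Therefore
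\begin{equation}
\dot G=2\omega^2+2\nu(\nu-G)=2\omega^2+O(s/r^2).
\label{eq:freq}
\end{equation}
Moreover, $\dot x=A_\sigma x-\zeta x+O(\eta)$.

Let $\Sigma$ be the union of the spectra of the $A_\sigma$. Either $\zeta$ is an eigenvalue of $A_\sigma$, or it lies between two consecutive eigenvalues $\mu_-<\mu_+$. In the second case $(A_\sigma-\mu_-I)(A_\sigma-\mu_+I)\succeq0$, which gives Temple's inequality
\[
(\zeta-\mu_-)(\mu_+-\zeta)\le\norm{A_\sigma x-\zeta x}^2 .
\]
In both cases $\dist(G,\Sigma)\le C(\omega^2+\eta)$. Apply~\eqref{eq:control} with $J$ containing the range of $G$. Together with~\eqref{eq:freq} and~\eqref{eq:ball}, it gives $\int\omega^2(\omega^2+\eta)^{-1/2}dt\le C$. Thus the times with $\omega^2\ge\eta$ contribute at most $C$ to $\int\omega\,dt$.

\emph{Step 4: Reduction to drift.} By Step~1, the times with $\omega\le sr^{-5/4}$ also contribute at most $C$. So do the times with $r\le R_0$, for any fixed $R_0$, since $\omega\le s$. At all remaining times $0<s<r^{5/4}\omega<r^{3/4}$, and~\eqref{eq:P2} gives
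\[
s\le|\dot r|+r\omega\le\gamma_\sigma+Csr^{-1/4}+\sqrt r .
\]
For a large constant $R_0$, this implies $s\le C\sqrt r$. Then $|E-c_\sigma|\le Cr$ by~\eqref{eq:P1}. If in addition $|E-c_\sigma|\ge2\gamma_\sigma r$, then $|E-c_\sigma|\le Cs^2$, and so
\[
\omega\le\frac{\dot E}{sr}\le\frac{C\dot E}{|E-c_\sigma|^{1/2}\,(1+|E-c_\sigma|)} .
\]
By~\eqref{eq:subst}, these times contribute at most $C$. It remains to treat, for each index $k$ with $\gamma=\gamma_k>0$, the set
\[
X=\{t:\sigma(t)=k,\ |E-c_k|<2\gamma r\}.
\]

\emph{Step 5: Drift.} Let $\Delta=\min_j|E-c_j|$. Since $E$ is monotone, the time interval splits into at most $2p$ subintervals, on each of which either $\dot\Delta=s^2$ or $\dot\Delta=-s^2$. Put $F=\Delta/r$. By~\eqref{eq:P1} and~\eqref{eq:P2}, whatever the current index is,
\begin{equation}
F\le|\dot r|+C(s^2+s)\eta,\qquad|\dot r|\le\gamma_\sigma+C(s^2+s)\eta .
\label{eq:F}
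\end{equation}
These inequalities are unchanged by time reversal, so we may work on one subinterval and assume that $\dot\Delta=s^2$. Now take $G=F/\gamma$. Then
\[
\dot G=\frac{P}{\gamma r},\qquad P=s^2-F\dot r .
\]

Suppose that $G<3$. If $s\ge2F$, then $P\ge s^2/2$. If $s<2F$, then $s<6\gamma\le C$, and~\eqref{eq:F} gives
\begin{equation}
P\ge r^2\omega^2-Cs^2\eta .
\label{eq:Pw}
\end{equation}
In both cases $\dot G\ge-Cs/r^2$. Hence~\eqref{eq:control} holds with $J=(-1,3)$ and $\Sigma=\{1\}$, with a constant independent of $\gamma$. On $X$ we have $G<2$ and $s\ge\gamma$. By~\eqref{eq:ball}, it suffices to prove that on $X$,
\begin{equation}
\omega\le\frac{C(\dot G)_+}{\sqrt{|G-1|+\eta}}+Csr^{-3/2}.
\label{eq:goal}
\end{equation}

If $s\ge2F$, then $\dot G\ge s/(2r)\ge\omega/2$, which gives~\eqref{eq:goal}. If $s<2F$, then $\gamma\le s<4\gamma$. By~\eqref{eq:F}, $|\dot r|\le\gamma(1+C\eta)$ and $G\le1+C\eta$. It follows that $P\ge\gamma^2(1-G-C\eta)$. With $\pi=P_+/\gamma^2$, these bounds and~\eqref{eq:Pw} give
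\[
|G-1|\le C(\pi+\eta),\qquad\omega\le C\,\frac\gamma r\sqrt{\pi+\eta}.
\]
Finally, $(\dot G)_+=\gamma\pi/r$ and $\sqrt{\pi+\eta}\le\pi/\sqrt{\pi+\eta}+\sqrt\eta$. Since $\gamma\le s$, \eqref{eq:goal} follows.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:short}}
\label{app:short}

\begin{IEEEproof}
Suppose the lemma is false. After passing to a subsequence and thinning, the lengths of the $I_i$ tend to zero.

Let $\xi^d+c_1\xi^{d-1}+\dots+c_d$ be the characteristic polynomial of $A$. Define $p_0=1$, $p_{k+1}(\xi)=\xi p_k(\xi)+c_{k+1}$, and $Y_k=Gp_k(A)x_i$. Then $Y_0=\chi_i$, the Cayley--Hamilton theorem gives $Y_d=0$, and
\begin{equation}
\dot Y_k=Y_{k+1}+O(\norm{Y_0}),\qquad0\le k<d .
\label{eq:jets}
\end{equation}
Since $\chi_i$ is not identically zero, Gronwall's inequality shows that $(Y_0,\dots,Y_{d-1})$ vanishes nowhere on $I_i$.

For subintervals $J_i=[t_i,t_i+h_i]\subset I_i$, define
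\[
\widehat Y_k(\xi)=\frac{h_i^k\,Y_k(t_i+h_i\xi)}{\max_jh_i^j\norm{Y_j(t_i)}},\qquad0\le\xi\le1 .
\]
By~\eqref{eq:jets}, $\widehat Y_k'=\widehat Y_{k+1}+O(h_i\norm{\widehat Y_0})$. Along a subsequence, each $\widehat Y_k$ therefore converges uniformly to the derivative $P^{(k)}$ of a non-zero vector polynomial $P$ of degree less than $d$. We call $P$ a \emph{profile} of $(J_i)$.

Now let $J_i'\subset J_i$ have lengths $h_i'$ with $h_i'/h_i\to0$, and left endpoints $t_i+h_i\xi_i$ with $\xi_i\to\xi_0$. Suppose that $P^{(j)}(\xi_0)\neq0$. Up to a common positive factor, the rescaled initial values on $J_i'$ are $(h_i'/h_i)^k\widehat Y_k(\xi_i)$. Those with $k>j$ are negligible compared with the one with $k=j$. Hence:
\begin{quote}
$(*)$ Every profile of $(J_i')$ has degree at most $j$, and its $j$th derivative is a scalar multiple of $P^{(j)}(\xi_0)$.
\end{quote}

Among all profiles of all crowded sequences of subintervals, along all subsequences, choose one of least degree $k$. Call it $P$, and let $(J_i)$ be its sequence. Choose a component $P_n$ of degree $k$. Thin $(J_i)$, and then move the two endpoints to zeros of the $n$th component of $\chi_i$ in the first and last rounds. The resulting sequence $(J_i')$ is crowded. Pass to a subsequence along which $\xi_i$ converges and $(J_i')$ has a profile $\widetilde P$.

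By $(*)$ with $j=k$ and the minimality of $k$, the component $\widetilde P_n$ is a non-zero polynomial of degree exactly $k$. It vanishes at both $0$ and $1$, so $k\ge2$ and it has no zero of multiplicity $k$. Thus at every point of $[0,1]$, some derivative of $\widetilde P$ of order less than $k$ is non-zero. Thinning $(J_i')$ and applying $(*)$ again gives a crowded sequence with a profile of degree less than $k$. This contradicts the choice of $k$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{rozell} C.~J. Rozell, D.~H. Johnson, R.~G. Baraniuk, and B.~A. Olshausen, ``Sparse coding via thresholding and local competition in neural circuits,'' \emph{Neural Comput.}, vol.~20, 2008.

\bibitem{brr} A.~Balavoine, J.~Romberg, and C.~J. Rozell, ``Convergence and rate analysis of neural networks for sparse approximation,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~23, no.~9, pp.~1377--1389, 2012. Corrected version: arXiv:1107.5988.

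\bibitem{brrloj} A.~Balavoine, C.~J. Rozell, and J.~Romberg, ``Convergence of a neural network for sparse approximation using the nonsmooth {\L}ojasiewicz inequality,'' in \emph{Proc. Int. Joint Conf. Neural Netw.}, 2013.

\bibitem{tang} P.~T.~P. Tang, ``Convergence of LCA flows to (C)LASSO solutions,'' arXiv:1603.01644, 2016.

\bibitem{aas} B.~Abbas, H.~Attouch, and B.~F. Svaiter, ``Newton-like dynamics and forward-backward methods for structured monotone inclusions in Hilbert spaces,'' \emph{J. Optim. Theory Appl.}, vol.~161, 2014.

\bibitem{bot} R.~I. Bo\c{t} and E.~R. Csetnek, ``Newton-like dynamics associated to nonconvex optimization problems,'' arXiv:1703.01339, 2017.

\bibitem{forti} M.~Forti and A.~Tesi, ``The {\L}ojasiewicz exponent at an equilibrium point of a standard CNN is 1/2,'' \emph{Int. J. Bifurcation Chaos}, vol.~16, 2006.

\bibitem{brrspeed} A.~Balavoine, C.~J. Rozell, and J.~Romberg, ``Convergence speed of a dynamical system for sparse recovery,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013. arXiv:1301.1272.

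\bibitem{centorrino} V.~Centorrino, A.~Gokhale, A.~Davydov, G.~Russo, and F.~Bullo, ``Positive competitive networks for sparse reconstruction,'' \emph{Neural Comput.}, vol.~36, 2024. arXiv:2311.03821.

\bibitem{liang} J.~Liang, J.~Fadili, and G.~Peyr\'e, ``Activity identification and local linear convergence of forward--backward-type methods,'' \emph{SIAM J. Optim.}, vol.~27, 2017.

\bibitem{fadili} J.~Fadili, J.~Malick, and G.~Peyr\'e, ``Sensitivity analysis for mirror-stratifiable convex functions,'' \emph{SIAM J. Optim.}, vol.~28, 2018.

\bibitem{sussmann} H.~J. Sussmann, ``Bounds on the number of switchings for trajectories of piecewise analytic vector fields,'' \emph{J. Differential Equations}, vol.~43, 1982.

\bibitem{camlibel} M.~K. Camlibel, J.-S. Pang, and J.~Shen, ``Conewise linear systems: Non-Zenoness and observability,'' \emph{SIAM J. Control Optim.}, vol.~45, 2006.

\bibitem{shen} J.~Shen, ``Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems,'' \emph{SIAM J. Optim.}, vol.~24, no.~4, pp.~2023--2056, 2014.

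\bibitem{shp} J.~Shen, L.~Han, and J.-S. Pang, ``Switching and stability properties of conewise linear systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~16, 2010.

\bibitem{nonosc1} ``Non-oscillation of real analytic gradient trajectories,'' arXiv:2612.21513, 2026.

\bibitem{nonosc2} ``Non-oscillation of gradient trajectories for definable potentials,'' arXiv:2612.33902, 2026.

\bibitem{crt} E.~J. Cand\`es, J.~Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~59, 2006.

\bibitem{kmp} K.~Kurdyka, T.~Mostowski, and A.~Parusi\'nski, ``Proof of the gradient conjecture of R.~Thom,'' \emph{Ann. of Math.}, vol.~152, 2000.

\bibitem{djk} T.~Do, A.~Jentzen, and B.~Kuckuck, ``On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials,'' arXiv:2610.29211, 2026.

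\end{thebibliography}

\end{document}
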